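# Multivariable analytic interpolation with complexity constraints: When can the solutions be parameterized by spectral zeros?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalar positive real functions of degree at most $n$ that satisfy $n+1$ interpolation conditions are completely parameterized by their spectral zeros. We determine for which $\ell$ and $n$ this extends to real $\ell\times\ell$ interpolants with observability indices at most $n$. We admit as a parameterization any homeomorphism from normalized stable matrix polynomials onto the interpolants, in matrix fraction form, that produces the prescribed zeros. One exists for all Pick data if and only if $\ell=1$ or $n=1$. In every other case it fails on a nonempty open set of data, even locally at an interpolant with simple spectral zeros and equal observability indices. We also construct, by homotopy continuation, an analytic parameterization that assigns both the zeros and their Jordan structure. It applies to $n=1$, to an open set of nearly singular data of every size, and to covariance extensions whose moving-average part has order at most one.

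## I. Introduction

Spectral estimation and robust control both lead to the following problem. Let $z_0=0,z_1,\dots,z_m$ be distinct points in the open unit disc $\mathbb D$. Find a real rational $\ell\times\ell$ function $F$, analytic in the closed disc, such that
$$F(e^{i\theta})+F(e^{-i\theta})'>0,\qquad -\pi\le\theta\le\pi, \tag{1}$$
$$\tfrac1{k!}F^{(k)}(z_j)=W_{jk},\qquad j=0,\dots,m,\quad k=0,\dots,n_j-1, \tag{2}$$
and the McMillan degree of $F$ is at most $\ell n$, where $n=\sum_j n_j-1\ge1$. The prime denotes transposition, and the conditions (2) are self-conjugate. Solutions exist exactly when the generalized Pick matrix is positive definite [7], and we then speak of *Pick data*. One would like to describe all solutions by parameters that can be tuned.

For $\ell=1$ the question goes back to Kalman [1] and was answered in [2]–[6]. The parameters are the *spectral zeros*, that is, the zeros of the minimum-phase spectral factor. They can be placed freely in $\mathbb D$, and each choice gives exactly one solution.

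For $\ell>1$ the natural parameter is the numerator $\Sigma(z)$ of the spectral factor, a stable matrix polynomial. It has $n\ell^2$ free coefficients, which is also the dimension of the set of solutions with observability indices at most $n$. Existence and uniqueness are known when $\Sigma$ is a scalar polynomial times a constant matrix [7], [8]. For general $\Sigma$, existence has been proved by topological methods in several formulations [2], [9], [10]. Zhu [11] gave a numerical counterexample to uniqueness for the family of spectra proposed in [12], and he observed that the family in [8] might still work. A recent method [13] estimates a matrix numerator from additional moments instead of prescribing it.

Cui and Lindquist [14], [15] reduced the problem for a given $\Sigma$ to a modified Riccati equation, the Covariance Extension Equation (CEE). They left undecided whether spectral-zero assignability is really lost in the matrix case or only hard to establish. They suspected that the Jordan structure was the source of the trouble.

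Each of these formulations fixes one rule for attaching a polynomial $\Sigma$ to an interpolant, so the failure of one says nothing about the others. Here we treat all continuous rules at once. For real interpolants with observability indices at most $n$ we prove the following.

* If $\ell\ge2$ and $n\ge2$, then for any interpolation points there is a nonempty open set of Pick data for which **no** complete continuous parameterization by spectral zeros exists. The obstruction occurs at an interpolant with simple zeros and equal observability indices.
* If $n=1$, a complete analytic parameterization exists for every $\ell$ and all Pick data. The same holds for every $\ell$ and $n$ on an open set of nearly singular data. It also holds for the vector ARMA$(n,1)$ solutions of any covariance extension problem.

Section II introduces the notation, and Section III reviews the scalar theory. Section IV contains the analysis of the matrix case. The main theorems and the continuation algorithm are in Section V. Section VI gives two examples, and Section VII some conclusions.

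## II. Preliminaries

Let $\mathbb R_d$ be the real polynomials of degree at most $d$. We write $X^*(z)=X(z^{-1})'$, and $\int$ is the mean over the unit circle $\mathbb T$. A square matrix polynomial is *stable* if its determinant has no zeros in the closed disc, so we work with the reversed polynomials of [14].

Let $\mathcal S_n$ be the set of stable $\Sigma\in\mathbb R_n^{\ell\times\ell}$ with $\Sigma(0)=I$. Let $\mathcal L_n$ be the space of real $\ell\times\ell$ Laurent polynomials $\Psi=\Psi^*$ of degree at most $n$, and let $\mathcal L_n^+$ consist of those that are positive definite on $\mathbb T$.

Set $\tau(z)=\prod_j(z-z_j)^{n_j}$. Write $[X]$ for the remainder of $X$ modulo $\tau$, and $\equiv$ for congruence modulo $\tau$. Then (2) reads $[F]=W$ for a polynomial $W\in\mathbb R_n^{\ell\times\ell}$. The Pick data form an open set $\mathcal W_+$.

For matrices $A,\hat A$ over $\mathbb R_n$ with $\ell$ columns, define
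$$\langle A,\hat A\rangle=A\hat B^*+B\hat A^*,\qquad B=[AW],\quad\hat B=[\hat AW], \tag{3}$$
and put $\Psi_A=\langle A,A\rangle$. Let
$$\mathcal A(W)=\{A\in\mathbb R_n^{\ell\times\ell}\mid A\text{ stable},\ \Psi_A\in\mathcal L_n^+\},\qquad \mathcal P(W)=\{A\in\mathcal A(W)\mid A(0)=I\}.$$
Then $\mathcal A(W)\cong GL_\ell(\mathbb R)\times\mathcal P(W)$. Both $\mathcal P(W)$ and $\mathcal S_n$ are open subsets of an affine space of dimension $n\ell^2$.

Each $A\in\mathcal A(W)$ gives an interpolant $F=A^{-1}B$ with spectral density
$$\Phi=F+F^*=A^{-1}\Psi_AA^{-*}.$$
Conversely, every interpolant for which $F(z^{-1})$ has observability indices at most $n$ comes from some $A\in\mathcal P(W)$. If its McMillan degree is $\ell n$, then all indices equal $n$ and $A$ is unique. As in the scalar theory, common factors of $A$ and $B$ are allowed.

The substitution $W\to TWT'+K$, $A\to AT^{-1}$, with $T$ invertible and $K$ skew-symmetric, leaves $\Psi_A$ unchanged. We may therefore assume $W(0)=\frac12I$ when convenient.

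Spectral factorization gives
$$\Psi_A=\Sigma_ARR'\Sigma_A^* \tag{4}$$
with a unique $\Sigma_A\in\mathcal S_n$. The *spectral zeros* are the $\ell n$ roots of $z^{\ell n}\det\Sigma_A(z^{-1})$. The nonzero ones are the zeros of $\det\Psi_A$ in $0<|z|<1$, with the same multiplicities.

**Definition.** A *spectral-zero parameterization* for $W$ is a homeomorphism $\pi:\mathcal S_n\to\mathcal P(W)$ such that
$$\det\Sigma_{\pi(\Sigma)}=\det\Sigma\qquad\text{for all }\Sigma\in\mathcal S_n .$$
It is *strong* if it is a real-analytic diffeomorphism of the form $\pi(\Sigma)=A(0)^{-1}A$, where $A\in\mathcal A(W)$ depends analytically on $\Sigma$ and $\Psi_A=\Sigma\Sigma^*$.

The first notion asks only that the zeros be the prescribed ones. In a strong parameterization, $A^{-1}\Sigma$ is a spectral factor and $\Sigma_{\pi(\Sigma)}=A(0)^{-1}\Sigma A(0)$, so the Jordan structure is assigned as well.

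We call $W\in\mathcal W_+$ *regular* if $A\mapsto\Psi_A$ is a submersion from $\mathcal A(W)$ to $\mathcal L_n$.

Put $\mathbb EX=\int X|\tau|^{-2}$. If $Y$ is analytic in the closed disc and $z^nQ$ is a polynomial, then
$$\mathbb E(\tau YQ)=\int\frac{zY\,z^nQ}{z^{n+1}\tau^*}=0. \tag{5}$$
Hence, for any interpolant with spectral density $\Phi$ and any $A\in\mathbb R_n^{\ell\times\ell}$,
$$\mathbb E\Psi_A=\mathbb E(A\Phi A^*). \tag{6}$$

**Lemma 1.** *For $W\in\mathcal W_+$, the map $A\mapsto\Psi_A$ from $\mathcal A(W)$ to $\mathcal L_n^+$ is proper.*

*Proof.* Suppose that $\Psi_{A_j}\to\Psi\in\mathcal L_n^+$. By (6) with a fixed $\Phi$, the $A_j$ are bounded. A limit point $A$ satisfies $\Psi_A=\Psi$, so it is nonsingular on $\mathbb T$ by (3). It is then stable by Hurwitz's theorem. ∎

## III. The scalar theory

The following results are known.

**Theorem 2.** *Let $W\in\mathcal W_+$.*

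(a) *If $\ell=1$, then $A\mapsto\Sigma_A$ is a diffeomorphism from $\mathcal P(W)$ onto $\mathcal S_n$* ([3]–[6]; see also [15]).

(b) *For any $\ell$ and any stable scalar $\sigma\in\mathbb R_n$, exactly one interpolant has a spectral density of the form $\sigma\sigma^*Q^{-1}$ with $Q\in\mathcal L_n^+$* ([7]).

The infinitesimal form of (a) is that all scalar Pick data are regular. Indeed, put $Q=AA^*$, and let $\delta A$ be a variation with $\delta\Psi=0$. Then $\delta\Phi=-\Phi\,\delta Q/Q$. Since $\tau$ divides $\delta F$, (5) gives $\mathbb E(\delta\Phi\,\delta Q)=0$. Thus $\delta Q=0$ and $\delta A=0$, and regularity follows by counting dimensions.

We use (b) only for $\sigma=1$. Write $Q=A_c^*A_c$ with $A_c$ stable. Then $A_cF=A_c^{-*}-A_cF^*$ is a polynomial of degree at most $n$, so $\Psi_{A_c}=I$. By uniqueness,
$$\{A\in\mathcal A(W)\mid\Psi_A=I\}=\{OA_c\mid O\text{ orthogonal}\}. \tag{7}$$

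## IV. The matrix case

### A. Regular data

**Lemma 3.** *Let $-1<\zeta<1$ and $R=R'\ge0$. The map*
$$N\mapsto NN^*-N(\zeta)R^2N(\zeta)' \tag{8}$$
*from $\mathbb R_1^{\ell\times\ell}$ to $\mathcal L_1$ is a submersion at every stable $N$ whose image lies in $\mathcal L_1^+$.*

*Proof.* After a constant left multiplication we have $N(\zeta)=I$. Let $\int_\zeta$ be the Poisson integral at $\zeta$. For symmetric $Y$ define
$$\mathcal J_Y(\Psi)=\int_\zeta\operatorname{tr}(YN^{-1}\Psi N^{-*}).$$
Then $\mathcal J_Y(DN^*+ND^*)=2\operatorname{tr}YD(\zeta)$ for $D\in\mathbb R_1^{\ell\times\ell}$.

On variations with $D(\zeta)=0$, the differential of (8) is $D\mapsto DN^*+ND^*$. This map is injective, since $N^{-1}D$ is constant for $D$ in its kernel. Its range therefore has codimension $\ell(\ell+1)/2$, and the annihilator of this range consists of the $\mathcal J_Y$.

Suppose that $\mathcal J_Y$ annihilates the range of the whole differential. Testing with constant $D$ gives
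$$Y=R^2X,\qquad X=\int_\zeta N^{-*}YN^{-1}.$$
Since $X$ and $Y$ are symmetric, $X$ commutes with $R^2$ and hence with $R$. Thus
$$Y=RXR=\int_\zeta g^*Yg,\qquad g=N^{-1}R.$$
Positivity of (8) means that $\|g\|<1$ on $\mathbb T$. Hence $Y=0$. ∎

**Lemma 4.** *Let $W\in\mathcal W_+$.*

(a) *If $n=1$, then $W$ is regular.*

(b) *If $\tau=z^{n+1}$, then $\{A\in\mathcal A(W)\mid\Psi_A\in\mathcal L_1\}$ is an open subset of a linear space, and on it $A\mapsto\Psi_A$ is a submersion to $\mathcal L_1$.*

*Proof.* (a) Here $\tau=z(z-\zeta)$, and we may take $W=\frac12I+zC$. Then $B=\frac12A+zA(\zeta)C$, so
$$\Psi_A=NN^*-A(\zeta)CC'A(\zeta)',\qquad N=A+zA(\zeta)C .$$
The polynomial $N=A(F+\frac12I)$ is stable. Moreover $N(\zeta)=A(\zeta)(I+\zeta C)$, and $I+\zeta C=F(\zeta)+\frac12I$ is invertible. Hence $A\mapsto N$ is a linear isomorphism that puts $\Psi_A$ in the form (8).

(b) Let $(\cdot)_k$ denote the coefficient of $z^k$. Since $A\Phi=B+AF^*=\Psi_AA^{-*}$, we have $\Psi_A\in\mathcal L_1$ if and only if $(A\Phi)_k=0$ for $2\le k\le n$. These are independent linear conditions on $A$ that involve only the data.

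Let $\varphi_j\in\mathcal S_j$ be the prediction error filter of order $j$, with error covariance $\Delta_j$. Thus $(\varphi_j\Phi)_k=0$ for $1\le k\le j$, and $(\varphi_j\Phi)_0=\Delta_j$. The solutions of the linear conditions are $A=A_0\varphi_n+zE\varphi_{n-1}$ with $A_0,E$ constant. For these,
$$(\Psi_A)_1=E\Delta_{n-1}A_0',\qquad(\Psi_A)_0=A_0\Delta_nA_0'+E\Delta_{n-1}E'.$$
Therefore
$$\Psi_A=NN^*-A_0(\Delta_{n-1}-\Delta_n)A_0',\qquad N=(A_0+zE)\Delta_{n-1}^{1/2},$$
which has the form (8) with $\zeta=0$.

It remains to see that $N$ is stable. The function $Y=(\varphi_n-\varphi_{n-1})\varphi_{n-1}^{-1}\Delta_{n-1}^{1/2}$ is analytic in the closed disc, and $YY^*=\Delta_{n-1}-\Delta_n$ by the Levinson–Whittle recursion [16]. Since $\Psi_A>0$, the function $N+tA_0Y$ is nonsingular on $\mathbb T$ for $0\le t\le1$. For $t=1$ it equals $A\varphi_{n-1}^{-1}\Delta_{n-1}^{1/2}$, which is nonsingular in the disc. The argument principle shows that $N$ is stable. ∎

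Next let $F_\circ$ be *lossless*. This means that it is real rational, analytic with nonnegative Hermitian part in $\mathbb D$, and satisfies $F_\circ+F_\circ^*=0$. Assume that all its observability indices equal $n$, as for $\frac{1+z^n}{1-z^n}I$. Put $W_\circ=[F_\circ]$. For $\epsilon>0$, the data $W_\circ+\epsilon I$ are Pick data, and they describe sinusoids in white noise.

**Lemma 5.** *There is $\eta>0$ such that $W\in\mathcal W_+$ is regular whenever $\|W-W_\circ-\epsilon I\|<\eta\epsilon$ for some $0<\epsilon<\eta$.*

*Proof.* Write $F_\circ=A_\circ^{-1}B_\circ$ with $A_\circ,B_\circ$ of degree at most $n$ and $A_\circ(0)=I$. By the assumption on the indices,
$$A,\ AF_\circ\in\mathbb R_n^{\ell\times\ell}\quad\Longrightarrow\quad A=A(0)A_\circ. \tag{9}$$
Let $\mathcal D(D)=\langle D,A_\circ\rangle+\langle A_\circ,D\rangle$, computed for the data $W_\circ$ and restricted to $D(0)=0$. We claim that $\mathcal D$ is an isomorphism onto $\{\Psi\in\mathcal L_n\mid\mathbb E\Psi=0\}$.

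We have
$$\langle D,A_\circ\rangle=([DW_\circ]-DF_\circ)A_\circ^*=z^{-n}\tau Y$$
with $Y\in\mathbb R_{n-1}^{\ell\times\ell}$. So $\mathbb E\mathcal D(D)=0$ by (5). If $\mathcal D(D)=0$, then $\tau Y=-(z^{n+1}\tau^*)(z^{n-1}Y^*)$. Hence $\tau$ divides $z^{n-1}Y^*$, which forces $Y=0$, and then $D=0$ by (9). Both spaces have dimension $n\ell^2$, so the claim follows.

If the lemma fails, there are data $W_j=W_\circ+\epsilon_j(I+o(1))$ with $\epsilon_j\downarrow0$, and points $A_j\in\mathcal P(W_j)$ at which the differential of $A\mapsto\Psi_A$ on $\mathcal A(W_j)$ is not onto. We pass to subsequences freely.

The spectral measures of the interpolants $F_j$ converge weakly to a measure $\mu$, and $F_j\to F$ in $\mathbb D$ with $[F]=W_\circ$. Applying (6) to $A_\circ$ and taking limits gives $A_\circ\,d\mu=0$. The Herglotz formula then shows that $A_\circ F$ is a polynomial of degree at most $n$. Hence $A_\circ F=B_\circ$ and $F=F_\circ$.

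Orthonormalize the rows of $A_j$, viewed as coefficient vectors, and take a limit. By (9), the limit is an invertible constant matrix times $A_\circ$. Therefore $D_j=A_j-A_\circ\to0$, and
$$\Psi_j:=\Psi_{A_j}=\mathcal D(D_j)+O(\|D_j\|^2)+2\epsilon_j(A_\circ A_\circ^*+o(1)).$$
Positivity gives $\|\Psi_j\|=O(\|\mathbb E\Psi_j\|)=O(\epsilon_j+\|D_j\|^2)$. Since $\mathcal D$ is injective, $D_j=O(\epsilon_j)$. Thus $\Psi_j/\epsilon_j\to\hat\Psi$, with $\mathbb E\hat\Psi=2\mathbb E(A_\circ A_\circ^*)>0$.

Apply the differential at $A_j$ to $D+\epsilon_j^{-1}KA_j$, where $D(0)=0$ and $K$ is constant. The result tends to $\mathcal D(D)+K\hat\Psi+\hat\Psi K'$. This limit map is onto $\mathcal L_n$: one first matches $\mathbb E\Psi$ by the choice of $K$, and then the remainder by the choice of $D$. So the differential is onto for large $j$, a contradiction. ∎

### B. Critical triples

We now describe the obstruction. Let $1\le k\le n$, let $s_1,\dots,s_k\in(0,1)$ be distinct, and put $\Omega=\{s_1^{\pm1},\dots,s_k^{\pm1}\}$. Given nonzero real weights $x_1,\dots,x_k$, set $x_t=x_i$ for $t=s_i^{\pm1}$. On rows in $\mathbb R_n^{1\times\ell}$ define the symmetric bilinear form
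$$H(a,\hat a)=\sum_{t\in\Omega}x_t\langle a,\hat a\rangle(t).$$
For a fixed row $p$, put
$$h_i(a)=\langle a,p\rangle(s_i)+\langle a,p\rangle(s_i^{-1}),\qquad\mathcal K=\bigcap_i\ker h_i,\qquad\mathcal U=\{a\mid\langle a,p\rangle=0\text{ on }\Omega\}.$$
We call $(p,s,x)$ a *critical triple* for $W$ if

* **(C1)** each $s_i$ is a simple zero of $\langle p,p\rangle$;
* **(C2)** $H(\cdot,p)=\sum x_ih_i=0$, and $\mathcal K$ has codimension $k-1$;
* **(C3)** the null space of $H$ restricted to $\mathcal K$ is $\mathbb Rp$.

By (C2), $\mathcal U$ has codimension at most $2k-1$. The triple is *full* if equality holds. A *completion* is a matrix $A\in\mathcal A(W)$ with first row $p$ and all rows in $\mathcal U$, for which the $s_i$ are simple spectral zeros.

**Lemma 6.** *Let $(p,s,x)$ be critical for $W$, and let $\mathcal E$ be a complement of $\mathbb Rp$. All nearby data have a locally unique critical triple with row in $p+\mathcal E$ and the same $x_1,s_2,\dots,s_k$. It depends analytically on the data. If the original triple is full and has a completion, then the new one is full and has a nearby completion.*

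*Proof.* Consider the square system
$$\langle a,a\rangle(s_i)=0\quad(1\le i\le k),\qquad H(\cdot,a)|_{\mathcal E}=0,$$
in the unknowns $a\in p+\mathcal E$, $s_1$ and $x_2,\dots,x_k$. Take a vector in the kernel of its Jacobian.

Sum the first $k$ linearized equations with weights $x_i$. By (C1) and (C2), this gives $\delta s_1=0$, and hence $\delta a\in\mathcal K$. The other equations say that $H(\cdot,\delta a)+\sum\delta x_ih_i$ vanishes on $\mathcal E$. It also vanishes at $p$, so it is zero. Restricting to $\mathcal K$ gives $\delta a=0$ by (C3). Then $\delta x=0$ by (C2), since $\delta x_1=0$.

The implicit function theorem now applies. Its solution satisfies $H(a,a)=0$, and hence $H(\cdot,a)=0$. The remaining conditions, and fullness, persist by semicontinuity of rank. For a full triple $\mathcal U$ varies continuously, and the other requirements on a completion are open. ∎

**Lemma 7.** *Let $\ell\ge2$, and let $A_\circ$ be a completion of a full critical triple. Then*
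$$\mathcal Z=\{A\in\mathcal A(W)\mid\det\Psi_A(s_i)=0,\ i=1,\dots,k\}$$
*is not a topological manifold of codimension $k$ near $A_\circ$.*

*Proof.* Split $A$ into its first row $a$ and the remaining rows $A_2$, and put $\Theta=\langle A_2,A_2\rangle$. At $A_\circ$ we have $\Psi(t)=\operatorname{diag}(0,\Theta(t))$ on $\Omega$. The matrices $\Theta(t)$ are invertible because the zeros are simple. Near $A_\circ$, the set $\mathcal Z$ is therefore defined by the vanishing of
$$g_i=\big(\langle a,a\rangle-\langle a,A_2\rangle\Theta^{-1}\langle A_2,a\rangle\big)(s_i),\qquad i=1,\dots,k.$$

Write variations of $(a,A_2)$ as $(d,D)$. The differential of $g_i$ at $A_\circ$ is $h_i(d)$. Hence $\mathcal X=\{g_2=\dots=g_k=0\}$ is locally a manifold, with tangent space $\{d\in\mathcal K\}$, and $\mathcal Z$ is the zero set of $g=\sum x_ig_i$ in $\mathcal X$. The differential of $g$ vanishes at $A_\circ$, and its Hessian there is
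$$H(d,\hat d)-\sum_{t\in\Omega}x_t\,\hat u(t^{-1})'\,\Theta(t)^{-1}u(t), \tag{10}$$
where $u=\langle A_2,d\rangle+\langle D,p\rangle$ and $\hat u$ is defined likewise.

Let $\mathcal C$ be the manifold of nearby $A$ whose rows span, over $\mathbb R$, a subspace that contains $p$ and lies in $\mathcal U$. Each such $A$ is a constant invertible matrix times one with first row $p$. Therefore the $g_i$ vanish on $\mathcal C$ and have dependent differentials there. So $\mathcal C$ consists of critical points of $g|_{\mathcal X}$.

We show that every null vector $(d,D)$ of (10) on the tangent space of $\mathcal X$ is tangent to $\mathcal C$. Take $\hat d=0$. By fullness, $\hat u|_\Omega$ is then arbitrary subject to $\sum x_t\hat u(t)=0$. Hence $\Theta(t)^{-1}u(t)=v$ does not depend on $t\in\Omega$.

The vector $(v'A_2,0)$ is tangent to $\mathcal C$ and has the same $u$ on $\Omega$. After subtracting it, we may assume that $u=0$ on $\Omega$. Then (C3) gives $d\in\mathbb Rp$, and $u=0$ puts the rows of $D$ in $\mathcal U$. Thus $(d,D)$ is tangent to $\mathcal C$.

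By the Morse–Bott lemma [17], $\mathcal Z$ is locally diffeomorphic to $\mathbb R^{\dim\mathcal C}\times\{Q=0\}$. Here $Q$ is a nondegenerate quadratic form in
$$\dim\mathcal X-\dim\mathcal C=\ell n-k+1+(\ell-1)(2k-1)\ge2$$
variables. If $Q$ is definite, then $\mathcal Z$ has codimension greater than $k$. If $Q$ is indefinite with signature $(r_1,r_2)$, the local homology of $\mathcal Z$ at $A_\circ$ is a shift of the reduced homology of $S^{r_1-1}\times S^{r_2-1}$. Its total rank is three, whereas a manifold has total rank one. ∎

### C. Construction of a full critical triple

The completion will be a perturbation of a diagonal interpolant whose entries have degrees $n-1,n+1,n,\dots,n$.

**Lemma 8.** *Let $\ell\ge2$, $n\ge2$ and $k=n-1$. Arbitrarily close to $\frac12I$ there are data with a full critical triple and a completion whose interpolant has McMillan degree $\ell n$ and only simple spectral zeros.*

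*Proof. Step 1: a scalar critical triple.* Choose distinct $s_i\in(0,1)$ with $\tau(s_i)\ne0$. Put
$$\sigma=\prod_i(1-s_iz),\qquad\psi=\sigma\sigma^*,\qquad\omega=z^k\psi .$$
For small nonzero $\nu_1,\dots,\nu_k$, define $\alpha,\beta\in\mathbb R_k$ by
$$\alpha(0)=1,\qquad\alpha(s_i^{-1})=\nu_i\alpha(s_i),\qquad\alpha\beta^*+\beta\alpha^*=\psi .$$
As $\nu\to0$, we have $\alpha\to\sigma$ and $\beta\to\sigma/2$. So $\alpha$ is stable of degree $k$ and has no zeros on $\Omega$, and it is therefore coprime with $\beta$. The function $f_1=\beta/\alpha$ satisfies (1), has degree $k$, and is close to $\frac12$. Let $w_1=[f_1]$.

Put $\kappa=\tau\alpha^*/\alpha$. Require of $c\in\mathbb R_k$ that $t^{1-k}c(t)/\kappa(t)$ change sign under $t\to t^{-1}$ on $\Omega$. Explicitly,
$$c(s_i)=-\nu_i^2s_i^{2k-2}\frac{\tau(s_i)}{\tau(s_i^{-1})}\,c(s_i^{-1}),\qquad i=1,\dots,k. \tag{11}$$
For small $\nu$, the solutions are the multiples of one polynomial $c=\prod(z-\zeta_i)$, with $\zeta_i$ real and close to $s_i$. It is coprime with $\tau$, and by (11) it has no zeros on $\Omega$.

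Write $c=c_1c_2$ with $c_1=z-\zeta_1$. With a dot denoting the derivative, set
$$x_t=\frac{c_2}{\kappa c_1^*\dot\omega}(t)=\frac{t^{1-k}c(t)/\kappa(t)}{(c_1c_1^*)(t)\;t\dot\psi(t)},\qquad t\in\Omega. \tag{12}$$
Numerator and denominator on the right both change sign under $t\to t^{-1}$, so $x_t=x_{1/t}\ne0$. Changing the sign of $\nu_i$ leaves $c$ and the other weights unchanged and reverses the sign of $x_i$. We may thus assume that all $x_i>0$.

For the data $w_1$, define
$$r(a)=(\alpha[aw_1]-\beta a)/\tau .$$
This map from $\mathbb R_n$ to $\mathbb R_{k-1}$ has kernel $\alpha\mathbb R_1$, so it is onto. For $d\in\mathbb R_1$ we have $\langle a,d\alpha\rangle=d^*\kappa\,r(a)$ on $\Omega$. Hence
$$H(a,d\alpha)=\sum_{t\in\Omega}\operatorname{Res}_t\frac{d^*c_2\,r(a)}{c_1^*\,\omega}. \tag{13}$$

Take $p=c_1\alpha$. Then $\langle p,p\rangle=c_1c_1^*\psi$, which gives (C1). For $d=c_1$ the sum (13) vanishes, since $\deg c_2r(a)\le2k-2$. The equations $h_i(a)=0$ say that $c_1z^{k-1}r(a)^*$ satisfies (11), that is, $r(a)\in\mathbb R\,z^{k-1}c_2^*$. This proves (C2).

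It also shows that $\mathcal K$ is spanned by $p$, $\alpha$ and a polynomial $a^\sharp$ with $r(a^\sharp)=z^{k-1}c_2^*$. By (13), $H(\alpha,\alpha)=0$, and the residue theorem gives
$$H(a^\sharp,\alpha)=-\operatorname{Res}_{1/\zeta_1}\frac{z^kc_2c_2^*}{(1-\zeta_1z)\,\omega}\ne0 .$$
Hence (C3) holds.

*Step 2: the second channel.* Let $H_w$ be the form with the same $s,x$ for scalar data $w$. Its determinant is a polynomial in $w$, and we claim that this polynomial is nonzero.

For $n\ge3$, put $a_\pm=\frac12(a\pm z^na^*)$. Then
$$H_{1/2}(a,a)=2\sum_ix_is_i^{-n}\big(a_+(s_i)^2-a_-(s_i)^2\big).$$
If $a_+$ or $a_-$ vanishes at all $s_i$, it vanishes on $\Omega$, and so it is zero because $2k>n$. Hence $H_{1/2}$ is nondegenerate.

For $n=2$ we have $\mathcal K=\mathbb R_2$, so $H_{w_1}$ has null space $\mathbb Rp$. Since $H_{1/2}(p,p)\ne0$, the form $H_{w_1+\delta}$ is nondegenerate for small $\delta\ne0$. This proves the claim.

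Choose a generic $f_2=\beta_2/\alpha_2$ of degree $n+1$, close to $\frac12$, with $\alpha_2$ stable of degree $n+1$. Put $w=[f_2]$. Then $H_w$ is nondegenerate, and the $n+1$ spectral zeros of $f_2$ are simple, nonzero and different from the $s_i$. The triple $((c_1\alpha,0),s,x)$ is critical for $\operatorname{diag}(w_1,w)$.

*Step 3: a polynomial form of* (C2). For any data, any row $p$, and any $(s,x)$ near those above, let $q=[pW]$ and let $\omega$ be formed from $s$ as before. Define $\mathcal Q:\mathbb R_n\to\mathbb R_{2k-1}$, acting entrywise on rows, by
$$(\mathcal Q\xi)(t)=x_t\tau(t)\dot\omega(t)\,\xi(t^{-1}),\qquad t\in\Omega .$$
For a row $a$ with $b=[aW]$, define $\Lambda(a)$ by
$$\tau\Lambda(a)=a(\mathcal Qq)'+b(\mathcal Qp)'. \tag{14}$$
On $\Omega$ we have $\Lambda(a)=x_t\dot\omega\langle a,p\rangle$, and $\Lambda(a)/\omega=O(z^{-2})$ at infinity. So $H(a,p)$ is minus the sum of the residues of $\Lambda(a)/\omega$ at the zeros of $\tau$. Since $a$ runs through all rows modulo $\tau$,
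$$H(\cdot,p)=0\iff(\mathcal Qq)'+W(\mathcal Qp)'\equiv0. \tag{15}$$
In that case $\Lambda$ maps into $\mathbb R_{2k-2}$ and has kernel $\mathcal U$. A critical triple is full exactly when $\Lambda$ is onto.

From now on $\mathcal Q$ refers to the weights (12). Then $\mathcal Q\xi=c_2\alpha\xi^*/(c_1^*\alpha^*)$ on $\Omega$, so
$$\mathcal Q(c_1\alpha)=c_2\alpha,\qquad\mathcal Q(c_1\beta)=-c_2\beta .$$

The $k$ functionals $\xi(\zeta_1),(\mathcal Q\xi)(\zeta_2),\dots,(\mathcal Q\xi)(\zeta_k)$ are independent on $\mathbb R_n$. To see this, let $\xi$ lie in their common kernel, and write $\xi=c_1\xi_1$ and $\mathcal Q\xi=c_2\xi_2$ with $\xi_1,\xi_2\in\mathbb R_k$. Then $\xi_2\alpha^*-\alpha\xi_1^*$ vanishes on $\Omega$, so it is a constant multiple of $\psi$. If the constant is zero, then $\xi_1\in\mathbb R\alpha$, because $\alpha$ and $z^k\alpha^*$ are coprime. The common kernel thus has dimension at most $2=\dim\mathbb R_n-k$.

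We can therefore choose $p_2,q_2\in\mathbb R_n$ with
$$(p_2,q_2)=-(\alpha_2,\beta_2)\ \text{ at }\zeta_1,\qquad(\mathcal Qp_2,\mathcal Qq_2)=(\alpha_2,-\beta_2)\ \text{ at }\zeta_2,\dots,\zeta_k. \tag{16}$$

*Step 4: coupling the channels.* Since $c\alpha$ is coprime with $\tau$, there are $u,v\in\mathbb R_n$ such that
$$q_2\equiv c_1\alpha u+p_2w,\qquad\mathcal Qq_2+c_2\alpha v+w\,\mathcal Qp_2\equiv0. \tag{17}$$
Let
$$W_\epsilon=\begin{bmatrix}w_1&\epsilon u\\\epsilon v&w\end{bmatrix}.$$
Apply Lemma 6 with $\mathcal E$ invariant under $\operatorname{diag}(1,-1)$. Conjugation by this matrix reverses the sign of $\epsilon$. By local uniqueness, $s$, $x$ and the first entry of the critical row $p_\epsilon$ are even in $\epsilon$, and its second entry is odd.

By (15) and $q_\epsilon=[p_\epsilon W_\epsilon]$, the first-order coefficients of the second entries of $p_\epsilon,q_\epsilon$ satisfy (17) in place of $p_2,q_2$. For given $u,v$ that system has at most one solution, because $H_w$ is nondegenerate. Hence
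$$p_\epsilon=\big(c_1\alpha+O(\epsilon^2),\ \epsilon p_2+O(\epsilon^3)\big),\qquad q_\epsilon=\big(c_1\beta+O(\epsilon^2),\ \epsilon q_2+O(\epsilon^3)\big).$$
For this triple, (14) becomes
$$\begin{aligned}\tau\Lambda_\epsilon(a)={}&a_1\big(-c_2\beta+O(\epsilon^2)\big)+b_1\big(c_2\alpha+O(\epsilon^2)\big)\\&+\epsilon a_2\big(\mathcal Qq_2+O(\epsilon^2)\big)+\epsilon b_2\big(\mathcal Qp_2+O(\epsilon^2)\big).\end{aligned} \tag{18}$$

The maps $L_\epsilon(d,e)=\Lambda_\epsilon(d,e/\epsilon)$ therefore have a limit $L_0$. We have $L_0(d,0)=c_2r(d)$, which gives every multiple of $c_2$ in $\mathbb R_{2k-2}$. By (16), $L_0(0,e)$ agrees at $\zeta_2,\dots,\zeta_k$ with
$$(\alpha_2[ew]-\beta_2e)/\tau .$$
This expression defines an injective map of $\mathbb R_n$ into itself, since $f_2$ has degree $n+1$. Its values at those points are thus arbitrary. So $L_0$ is onto $\mathbb R_{2k-2}$, and the triple is full for small $\epsilon\ne0$.

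*Step 5: the completion.* By (16), $e_0=(p_2+\alpha_2)/c_1$ and $e_1=(q_2+\beta_2)/c_1$ lie in $\mathbb R_n$. Let $\hat a=(\alpha,\epsilon e_0)$. By (17), $\hat b=[\hat aW_\epsilon]=(\beta+O(\epsilon^2),\epsilon e_1)$. Hence
$$c_1\hat a-p_\epsilon=\big(O(\epsilon^2),\ \epsilon\alpha_2+O(\epsilon^3)\big),\qquad c_1\hat b-q_\epsilon=\big(O(\epsilon^2),\ \epsilon\beta_2+O(\epsilon^3)\big).$$

Since $\Lambda_\epsilon(p_\epsilon)=0$, substituting these two rows for $a,b$ in the right member of (18) gives $c_1\tau\Lambda_\epsilon(\hat a)$. The result is $O(\epsilon^2)$, and by (16) it is $O(\epsilon^4)$ at $\zeta_2,\dots,\zeta_k$. Consequently $\epsilon^{-2}\Lambda_\epsilon(\hat a)$ tends to a multiple of $c_2$, say $L_0(d,0)$.

As $L_0$ is onto, there are $(d_\epsilon,e_\epsilon)\to(d,0)$ with $L_\epsilon(d_\epsilon,e_\epsilon)=\epsilon^{-2}\Lambda_\epsilon(\hat a)$. The row
$$a_\epsilon=\hat a-(\epsilon^2d_\epsilon,\ \epsilon e_\epsilon)$$
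then lies in $\mathcal U$. Define
$$A_\epsilon=\begin{bmatrix}p_\epsilon\\a_\epsilon\end{bmatrix},\qquad B_\epsilon=[A_\epsilon W_\epsilon],\qquad G_\epsilon=\begin{bmatrix}0&1\\-1/\epsilon&c_1/\epsilon\end{bmatrix}.$$
The determinant of $G_\epsilon$ is constant in $z$, and, coefficient by coefficient,
$$G_\epsilon A_\epsilon\to\operatorname{diag}(\alpha,\alpha_2),\qquad G_\epsilon B_\epsilon\to\operatorname{diag}(\beta,\beta_2).$$

For small $\epsilon\ne0$ it follows that $A_\epsilon$ is stable and $\Psi_{A_\epsilon}>0$. The $2n$ spectral zeros tend to those of $f_1$ and $f_2$, so they are simple. The interpolant tends to $\operatorname{diag}(f_1,f_2)$, so its McMillan degree is $2n$ by lower semicontinuity. This settles $\ell=2$.

For $\ell>2$, fix such an $\epsilon$. Append generic diagonal entries $f_i=\beta_i/\alpha_i$ of degree $n$, close to $\frac12$, for $i=3,\dots,\ell$. By Step 2 and continuity, $H$ is nondegenerate on each new channel. The triple, padded with zeros, therefore remains critical and full, and $\operatorname{diag}(A_\epsilon,\alpha_3,\dots,\alpha_\ell)$ is the required completion. ∎

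## V. Main results

### A. Basic results

**Theorem 9.** *Pick data $W$ admit a strong spectral-zero parameterization if and only if they are regular. This is the case*

(a) *for all Pick data, if $\ell=1$ or $n=1$;*

(b) *for the nonempty open set of data in Lemma 5, for any $\ell$, $n$ and interpolation points.*

*Moreover, for covariance extension ($\tau=z^{n+1}$) with any $\ell$, $n$ and Pick data, the ARMA$(n,1)$ solutions $\{A\in\mathcal P(W)\mid\Sigma_A\in\mathcal S_1\}$ have a strong parameterization by $\mathcal S_1$.*

*Proof.* Regularity is sufficient by Lemma 12 below. Conversely, suppose that a strong parameterization exists, and let $A$ be the polynomial it attaches to $\Sigma$. Then $(G,\Sigma)\mapsto GA$ gives coordinates on $\mathcal A(W)$ in which $\Psi=(G\Sigma)(G\Sigma)^*$. The map $N\mapsto NN^*$ is a submersion on stable polynomials, so $W$ is regular.

Statements (a) and (b) follow from Section III and Lemmas 4(a) and 5. The last statement follows from Lemmas 4(b) and 12. ∎

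**Theorem 10.** *Let $\ell\ge2$ and $n\ge2$, and fix the interpolation points and their multiplicities. Every neighborhood of $\frac12I$ contains a nonempty open set of Pick data $W$, for each of which there is $A_\circ\in\mathcal P(W)$ with the following properties.*

(a) *The interpolant has McMillan degree $\ell n$, all its observability indices equal $n$, and its spectral zeros are simple.*

(b) *It has $n-1$ real spectral zeros such that the elements of $\mathcal P(W)$ sharing these zeros do not form a topological manifold of codimension $n-1$ near $A_\circ$. Hence the spectral zeros are not part of any continuous coordinate system at $A_\circ$.*

(c) *No continuous map $\rho$ from a neighborhood of $A_\circ$ to $\mathcal S_n$ with $\det\rho(A)=\det\Sigma_A$ is injective.*

*Proof.* Lemmas 8 and 6 give an open set of data with full critical triples and completions satisfying (a). Normalize the completion so that $A_\circ(0)=I$. The set $\mathcal Z$ of Lemma 7 is the product of $GL_\ell(\mathbb R)$ and the set in (b), so (b) follows.

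Suppose that a map $\rho$ as in (c) is injective. By invariance of domain, it is a homeomorphism from an open neighborhood of $A_\circ$ onto an open subset of $\mathcal S_n$. Locally it carries the set in (b) onto
$$\{\Sigma\mid\det\Sigma(s_i^{-1})=0,\ i=1,\dots,n-1\}.$$
The matrices $\Sigma(s_i^{-1})$ can be varied independently. At $\rho(A_\circ)$ each has corank one, since the zeros are simple. So this set is a manifold of codimension $n-1$ near $\rho(A_\circ)$, contradicting (b). ∎

The inverse of a spectral-zero parameterization would violate (c). Theorems 9 and 10 therefore combine to the following.

**Theorem 11.** *Fix $\ell$, the interpolation points and their multiplicities. A spectral-zero parameterization exists for every $W\in\mathcal W_+$ if and only if $\ell=1$ or $n=1$.*

Theorem 10(c) applies to every continuous normalization simultaneously. The choice $\rho(A)=\Sigma_A$ is the one behind the CEE in [14], [15]. The choice $\rho(A)=R^{-1}\Sigma_AR$, with $R$ the Cholesky factor in (4), corresponds to [8], [10].

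Nor is the obstruction caused by common factors or by the restriction on the indices. Having all indices equal to $n$ is an open rank condition on the Hankel matrix. So near $A_\circ$, the set $\mathcal P(W)$ describes all nearby interpolants of McMillan degree at most $\ell n$, each exactly once.

### B. Computing the parameterization by homotopy continuation

As in [2], [10], we deform the numerator, starting from the solution (7). The new feature is that no normalization of $A(0)$ is imposed along the path. Instead we lift the path by minimum-norm velocities, as in the proof of Ehresmann's fibration theorem.

Let $\mathcal D_A(D)=\langle D,A\rangle+\langle A,D\rangle$, and let $\mathcal D_A^\dagger$ be its pseudoinverse for the inner product $\int\operatorname{tr}XY^*$. Given $\Sigma\in\mathcal S_n$, put
$$S=\int\Sigma\Sigma^*,\qquad\Psi=S^{-1/2}\Sigma\Sigma^*S^{-1/2}, \tag{19}$$
and solve
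$$\frac{dA_\lambda}{d\lambda}=\mathcal D_{A_\lambda}^\dagger(\Psi-I),\qquad A_\lambda|_{\lambda=0}=A_c. \tag{20}$$

**Lemma 12.** *If $W$ is regular, then (20) has a solution on $0\le\lambda\le1$, and $A=S^{1/2}A_\lambda|_{\lambda=1}$ defines a strong parameterization. The same holds on the set in Lemma 4(b), with $\mathcal S_1$ and $\mathcal L_1$ in place of $\mathcal S_n$ and $\mathcal L_n$.*

*Proof.* Let $\mathcal N=\{\Psi\in\mathcal L_n^+\mid\int\Psi=I\}$. Then (19) is an analytic diffeomorphism from $\mathcal S_n$ onto $\mathcal N$. Its inverse is $\Sigma=N(0)^{-1}N$, where $\Psi=NN^*$ with $N$ stable and $N(0)$ positive definite.

For $\Psi\in\mathcal N$ and orthogonal $O$, start the differential equation at $OA_c$. The vector field is analytic by regularity, and along the solution
$$\Psi_{A_\lambda}=I+\lambda(\Psi-I).$$
By Lemma 1 the solution stays in a compact subset of $\mathcal A(W)$, so it reaches $\lambda=1$. Call the end point $E(O,\Psi)$.

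In the same way, the equation can be run backwards from any $A$ with $\Psi_A\in\mathcal N$, and it ends in the set (7). Hence $E$ is an analytic diffeomorphism onto $\{A\in\mathcal A(W)\mid\Psi_A\in\mathcal N\}$. The inner products are orthogonally invariant, so
$$E(O,O\Psi O')=O\,E(I,\Psi).$$

Every element of $\mathcal A(W)$ is uniquely a positive definite matrix times an element with $\Psi_A\in\mathcal N$. By polar decomposition, $(G,\Psi)\mapsto G\,E(I,\Psi)$ is therefore an analytic diffeomorphism from $GL_\ell(\mathbb R)\times\mathcal N$ onto $\mathcal A(W)$. Dividing out $GL_\ell(\mathbb R)$ gives the diffeomorphism onto $\mathcal P(W)$, and $\Psi_A=S^{1/2}\Psi S^{1/2}=\Sigma\Sigma^*$.

The set in Lemma 4(b) is the preimage of $\mathcal L_1^+$. It is invariant under $GL_\ell(\mathbb R)$ and contains (7), so the same proof applies with $\mathcal D_A$ restricted to it. ∎

## VI. Two illustrative examples

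### A. Example 1

Let $\ell=2$, $\tau=z^2$ and $W=\frac12I+\frac z{\sqrt2}I$. Take
$$\Sigma=I+z\Sigma_1,\qquad\Sigma_1=\begin{bmatrix}0&2\\0&0\end{bmatrix}.$$
The CEE of [14] is $P=\Sigma_1(P-P^2)\Sigma_1'+\frac12I$. Its only solution is $P=\operatorname{diag}(\frac32,\frac12)$, which violates the requirement $P<I$.

By Theorem 9, this failure is due to the normalization alone. Indeed, the stable polynomial
$$A=\begin{bmatrix}\sqrt6-\sqrt3z&\sqrt2z\\0&\sqrt2-z\end{bmatrix}$$
satisfies $\Psi_A=\Sigma\Sigma^*$.

### B. Example 2

The first-order part of the obstruction can be checked by hand if common factors are allowed. Let $\tau=z^3$, $W=\operatorname{diag}(\frac12-\frac25z,\frac12)$ and $\zeta=\frac{34}{65}$, and take
$$A=\begin{bmatrix}z-\zeta&z^2-\frac52z+1\\1&z+\zeta-\frac52\end{bmatrix}.$$
The determinant of $A$ is a nonzero constant, and $F=W$. So $A\in\mathcal A(W)$, and $\frac12$ is a simple spectral zero.

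Let $p$ be the first row of $A$, and let $e$ be the coefficient of $z^2$ in the first entry of a row $a$. Then
$$\langle a,p\rangle(t)=\tfrac25e\,(t^2-\zeta t^3),\qquad t=\tfrac12,\ 2.$$
Both rows of $A$ therefore lie in $\mathcal U$, and
$$h_1(a)=\tfrac25e\left(\tfrac{17}4-\tfrac{65}8\zeta\right)=0\qquad\text{for all }a.$$
Hence no variation of $A$ moves this spectral zero to first order. By Theorem 2(a), this cannot happen in the scalar case.

## VII. Concluding remarks

The multivariable problem has two different kinds of difficulty. For two interpolation conditions, and for ARMA$(n,1)$ covariance extensions, the difficulty lies in the normalization, and (20) removes it. When $\ell\ge2$ and $n\ge2$, there are open sets of data for which the difficulty is intrinsic. For such data, no Riccati equation or optimization criterion can give a complete continuous parameterization by spectral zeros.

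For each such $\ell$ and $n$, parameterizable and non-parameterizable data both fill nonempty open sets. We have not found an explicit test on $W$ that separates them. Another remaining question is whether a larger degree bound makes the spectral zeros local coordinates for all data.
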